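# A Short Proof of Finite Termination of a Minimum Norm Newton Method for Linear Programs under a Rank Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanzow, Qi and Qi compute the minimum norm solution of a solvable linear program by applying a Newton-type method to a convex function that depends on a parameter. Their main theorem assumes that the parameter is sufficiently large and that the columns of the constraint matrix on the support of the solution span the whole space. It asserts that one Newton step from any point close enough to the minimizer gives the exact solution. We give a short proof of this theorem. Near the minimizer, the gradient is a positively homogeneous and strongly monotone function of the error, so Euler's identity makes the Newton step exact. The proof uses only the definition of the generalized Jacobian, and it gives an explicit radius for the neighbourhood.

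**Key Words.** Linear programs, minimum norm solution, generalized Newton method, finite termination, Euler's identity.

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $c\in\mathbb R^n$ be given. We suppose throughout that the linear program

$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b,\ x\ge 0 \tag{1}$$

is solvable, and we write $\omega$ for its optimal value. Its minimum norm solution $x^*$ is the unique solution of

$$\min\ \tfrac12\|x\|^2\quad\text{s.t.}\quad Ax=b,\ c^Tx=\omega,\ x\ge 0. \tag{2}$$

Building on Mangasarian and Meyer [8] and on Smith and Wolkowicz [10], Kanzow, Qi and Qi [5] recover $x^*$ from an unconstrained convex problem with a parameter $r$, which they solve by a Newton-type method. Their main result is [5, Theorem 3.6]. It says that the method terminates in one step from any point near the minimizer, provided that $r$ is sufficiently large and the columns of $A$ on the support of $x^*$ span $\mathbb R^m$. The aim of this note is a simpler proof of that theorem.

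The proof in [5], modelled on Fischer and Kanzow [4], has four ingredients:

- a description of the generalized Jacobian, obtained from nonsmooth calculus rules;
- a block matrix computation, which gives nonsingularity at the solution;
- a perturbation result from [9], which carries nonsingularity to nearby points;
- an analysis of five sign cases, which shows that the linearization is exact.

A shorter known route treats the gradient as a piecewise affine map; see Kojima and Shindo [6], Facchinei and Pang [3, Chapter 7] and, for a recent instance, Deng [2, Lemma 3.3]. There one describes the generalized Jacobian by the active affine pieces and observes that a piece active near the solution is active at the solution. Nonsingularity then needs a separate argument. Related finite Newton methods are studied by Mangasarian [7].

The proof below uses none of the four ingredients and no decomposition into pieces. In fact, it never determines the elements of the generalized Jacobian. It centres the gradient at the solution and reads off both exactness and nonsingularity from the one resulting formula.

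The two principles involved are classical. A positively homogeneous map satisfies Euler's identity, and the derivative of a monotone map is positive semidefinite. The closest earlier use known to us is by Armijo, Bello-Cruz and Haeser [1, Theorem 2.1], who establish both properties for generalized Jacobians of projections onto closed convex cones. Our contribution is the observation that, after centring, these two principles give the whole theorem of [5].

Section 2 recalls the reformulation. Section 3 states the algorithm and proves the main result, Theorem 3.3. To keep the note self-contained, we also prove two facts whose proofs [5] takes from the literature, namely the validity of the reformulation and global convergence. Neither is needed to show that the Newton step is exact. Section 4 contains some remarks.

As to notation, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $a_i$ is the $i$th column of $A$, and $[x]_+$ is the componentwise positive part of $x$. Results of [5] are numbered as in the preprint of July 2000.

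## 2 Unconstrained Reformulation

For a fixed $r>0$, put

$$x(\lambda):=[A^T\lambda-rc]_+,\qquad f(\lambda):=\tfrac12\|x(\lambda)\|^2-b^T\lambda\qquad(\lambda\in\mathbb R^m).$$

The scalar function $t\mapsto\frac12[t]_+^2$ is convex with derivative $[t]_+$. Hence $f$ is convex, its gradient is

$$F(\lambda):=\nabla f(\lambda)=Ax(\lambda)-b,$$

and its minimizers are the zeros of $F$.

The following result of Smith and Wolkowicz [10] links these zeros to $x^*$. The way the multipliers are combined in the proof goes back to [8].

**Theorem 2.1** *There is a number $R>0$ such that, for every $r\ge R$, the map $F$ has a zero and every zero $\lambda^*$ satisfies $x(\lambda^*)=x^*$.*

**Proof.** The point $x^*$ solves both (1) and (2). The constraints are linear, so the Karush–Kuhn–Tucker conditions hold for both programs:

$$c=A^Ty+s,\qquad x^*=A^Tu-\gamma c+w,$$

where $y,u\in\mathbb R^m$, $\gamma\in\mathbb R$, and the vectors $s,w\ge0$ vanish on the support of $x^*$. For $r\ge R:=\max\{1,\gamma\}$, the vector $\bar\lambda:=u+(r-\gamma)y$ satisfies

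$$A^T\bar\lambda-rc=x^*-w-(r-\gamma)s.$$

Thus $x(\bar\lambda)=x^*$ and $F(\bar\lambda)=0$. If $\lambda^*$ is any zero of $F$, the scalar inequality $([t]_+-[t']_+)^2\le(t-t')([t]_+-[t']_+)$ gives

$$\|x(\lambda^*)-x(\bar\lambda)\|^2\le(\lambda^*-\bar\lambda)^T\big(F(\lambda^*)-F(\bar\lambda)\big)=0.\qquad\square$$

From now on, $R$ denotes any number with the property stated in Theorem 2.1.

## 3 The Newton-type Method

The map $F$ is Lipschitz continuous with constant $L:=\max\{1,\|A\|^2\}$. Its generalized Jacobian $\partial F(\lambda)$, in the sense of Clarke, is the convex hull of all limits of Jacobians $F'(\lambda_j)$, where $\lambda_j\to\lambda$ through points at which $F$ is differentiable.

Here is the method of [5, Algorithm 3.3], with stopping tolerance zero. A positive tolerance would only cut a run short.

**Algorithm 3.1**

(S.0) Fix $\lambda^0\in\mathbb R^m$, $\rho>0$, $p>1$ and $\beta,\sigma\in(0,1)$. Put $k:=0$.

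(S.1) Stop if $F(\lambda^k)=0$.

(S.2) Pick any $H_k\in\partial F(\lambda^k)$ and look for a solution $d$ of

$$H_kd=-F(\lambda^k). \tag{3}$$

- (a) If there is none, put $d^k:=-F(\lambda^k)$.
- (b) If the solution found satisfies $F(\lambda^k+d)=0$, put $\lambda^{k+1}:=\lambda^k+d$ and stop.
- (c) Otherwise, put $d^k:=d$ if $F(\lambda^k)^Td\le-\rho\|d\|^p$, and $d^k:=-F(\lambda^k)$ if not.

(S.3) Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with $f(\lambda^k+td^k)\le f(\lambda^k)+\sigma tF(\lambda^k)^Td^k$.

(S.4) Put $\lambda^{k+1}:=\lambda^k+t_kd^k$, increase $k$ by one, and return to (S.1).

The first result contains [5, Theorem 3.4]. Its proof is the usual Armijo argument, and it will be used only in Corollary 3.4.

**Theorem 3.2** *If Algorithm 3.1 does not stop, then $F(\lambda^k)\to0$. In particular, every accumulation point $\lambda^*$ minimizes $f$, and $x(\lambda^*)=x^*$ if $r\ge R$.*

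**Proof.** Put $\delta_k:=-F(\lambda^k)^Td^k$. Since $\|H_k\|\le L$, both kinds of direction satisfy

$$0<\|F(\lambda^k)\|\le L\|d^k\|,\qquad \delta_k\ge\min\{\rho\|d^k\|^p,\|d^k\|^2\}. \tag{4}$$

The Lipschitz continuity of $F$ gives $f(\lambda^k+td^k)\le f(\lambda^k)-t\delta_k+\frac L2t^2\|d^k\|^2$. So the line search is finite, and $t_k\ge\min\{1,\kappa\delta_k/\|d^k\|^2\}$ with $\kappa:=2\beta(1-\sigma)/L$. Therefore

$$f(\lambda^k)-f(\lambda^{k+1})\ge\sigma\min\big\{\delta_k,\ \kappa\,(\delta_k/\|d^k\|)^2\big\}. \tag{5}$$

From $b=Ax^*$ and $x^*\ge0$ we get $b^T\lambda\le(x^*)^Tx(\lambda)+r\omega$, and hence $f\ge-\frac12\|x^*\|^2-r\omega$. The left side of (5) therefore tends to zero. By (4) and $p>1$, the right side stays away from zero along any subsequence on which $\|d^k\|$ does. Thus $d^k\to0$, and (4) gives $F(\lambda^k)\to0$. The remaining claims follow from the continuity of $F$, the convexity of $f$ and Theorem 2.1. $\square$

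We come to the main result. For $r\ge R$, its rank condition is exactly the hypothesis of [5, Theorem 3.6], since a family of columns spans $\mathbb R^m$ if and only if it contains $m$ linearly independent ones.

**Theorem 3.3** *Let $r>0$, let $\lambda^*$ be a stationary point of $f$, and put $z:=A^T\lambda^*-rc$. Assume that the columns $a_i$ with $z_i>0$ span $\mathbb R^m$, and let*

$$\varepsilon:=\min\big\{|z_i|/\|a_i\| \;:\; z_i\ne0,\ a_i\ne0\big\}>0.$$

*If $0<\|\lambda^k-\lambda^*\|<\varepsilon$, then Algorithm 3.1 stops in (S.2)(b) with $\lambda^{k+1}=\lambda^*$, whichever $H_k\in\partial F(\lambda^k)$ is chosen. If in addition $r\ge R$, then $x(\lambda^{k+1})$ is the minimum norm solution of (1).*

**Proof.** Let $B$ and $C$ consist of the columns $a_i$ with $z_i>0$ and $z_i=0$, respectively. (If $C$ has no columns, its term below is zero.) For $\|h\|<\varepsilon$, adding $A^Th$ to $z$ preserves the sign of every nonzero component. Since $F(\lambda^*)=0$, this gives

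$$F(\lambda^*+h)=A\big([z+A^Th]_+-[z]_+\big)=BB^Th+C[C^Th]_+=:G(h). \tag{6}$$

As $[\,\cdot\,]_+$ is positively homogeneous and nondecreasing, we have, for all $h,v\in\mathbb R^m$ and $t>0$,

$$G(h+th)-G(h)=t\,G(h),\qquad v^T\big(G(h+tv)-G(h)\big)\ge t\,\|B^Tv\|^2.$$

Divide by $t$ and let $t\downarrow0$. Wherever the Jacobian $H=G'(h)$ exists, we obtain

$$Hh=G(h),\qquad v^THv\ge\|B^Tv\|^2\quad\text{for all }v. \tag{7}$$

Both relations persist under limits in $(h,H)$ and under convex combinations in $H$. Hence they hold for all $H\in\partial G(h)$, and this set equals $\partial F(\lambda^*+h)$ when $\|h\|<\varepsilon$.

Now take $h=\lambda^k-\lambda^*$ and $H=H_k$. Since $B$ has rank $m$, the inequality in (7) shows that $H_k$ is nonsingular. The equation in (7) reads $H_kh=F(\lambda^k)$. So $F(\lambda^k)\ne0$, and $d=-h$ is the unique solution of (3). Step (S.2)(b) therefore returns $\lambda^k+d=\lambda^*$. The last claim follows from Theorem 2.1. $\square$

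Formula (6) also turns the local statement into a global one.

**Corollary 3.4** *Let $\lambda^*$ be a stationary point of $f$ satisfying the rank condition of Theorem 3.3. Then, from every starting point, Algorithm 3.1 stops at $\lambda^*$ after finitely many iterations. If $r\ge R$, it thus finds $x^*=x(\lambda^*)$.*

**Proof.** Let $\mu>0$ be the smallest eigenvalue of $BB^T$. Let $v$ be a unit vector, let $t>0$, and put $\tau:=\min\{t,\varepsilon/2\}$. The convexity of $f$ and (6) give

$$\|F(\lambda^*+tv)\|\ge v^TF(\lambda^*+tv)\ge v^TF(\lambda^*+\tau v)\ge\tau\|B^Tv\|^2\ge\mu\tau.$$

In other words, $\|F(\lambda)\|\ge\mu\min\{\|\lambda-\lambda^*\|,\varepsilon/2\}$ for all $\lambda$. So $\lambda^*$ is the only zero of $F$, and hence the only point at which the algorithm can stop. An infinite run would converge to $\lambda^*$ by this bound and Theorem 3.2, which Theorem 3.3 rules out. $\square$

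## 4 Concluding Remarks

The proof of Theorem 3.3 uses the linear program only through formula (6). Homogeneity shows that the step to $\lambda^*$ solves the Newton equation, and strong monotonicity shows that no other step does. Components with $z_i=0$, which account for three of the five cases in [5, Lemma 3.5], need no special treatment: they only add a homogeneous monotone term.

The radius $\varepsilon$ cannot be enlarged in general. For $m=n=1$, $A=b=1$ and $c=0$, we have $F(\lambda)=[\lambda]_+-1$ and $\lambda^*=\varepsilon=1$. At any $\lambda^k<0$, equation (3) has no solution, and the next iterate is $\lambda^k+t_k<\lambda^*$.

As in [5], finite termination is proved under the rank condition, and recovering $x^*$ requires $r$ to be at least a threshold that is not known in advance.
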